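\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Nd}{N_{\rm det}}
\newcommand{\Nr}{N_{\rm ran}}

\title{Complexity analysis of Tikhonov regularized inertial dynamical systems:
the exact cost of following a trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of computing a trajectory of an inertial system with
viscous damping, Hessian-driven damping $\beta(t)$, time scaling $\delta(t)$ and
Tikhonov regularization. The coefficients are powers of $t$, and the objective is
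convex with an $L$-Lipschitz gradient. We first show that, below an explicit
accuracy and unless $\beta$ grows fast, the logarithm of the number of oracle
calls needed to reach time $T$ is asymptotic to
$\int^T(\sqrt{8/(L\delta)}+\beta/\delta)^{-1}dt$ for deterministic algorithms,
and to two thirds of this integral for randomized ones. The lower bounds hold in
dimension three, even with exact proximal steps and derivatives of all orders.
For Nesterov's equation the cost is exponential already at constant accuracy.
Then, for damping $\alpha/t^q$ and regularization $a/t^p$ with $2q\le p<q+1$, we
prove that the cost jumps at accuracy $T^{q-1}$: an explicit algorithm reaches
accuracy $CT^{q-1}$ at polynomial cost, while accuracy $cT^{q-1}$ is
exponentially expensive for every algorithm. Finally, we evaluate the results on
several systems from the literature.
\end{abstract}

\section{Introduction}

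Consider the minimization of a smooth convex function $g$ over a real Hilbert
space $\mathcal X$. A common way to design fast methods for this problem is to
find a second-order differential equation with good asymptotic properties and
then to discretize it. The model case is the system
\begin{equation}\label{AVD}
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla g(x(t))=0
\end{equation}
of Su et al.\ \cite{SBC}, whose values converge at the rate $\mathcal O(t^{-2})$
when $\alpha\ge3$. Attouch et al.\ \cite{ACR19} multiply the gradient by a time
scaling function $\delta(t)$ and obtain the rate $\mathcal O(1/(t^2\delta(t)))$.

To select the minimizer of least norm, Attouch et al.\ \cite{ACR18} add a
vanishing Tikhonov term. L\'aszl\'o \cite{Las} proves that, with damping
$\alpha/t^q$, $0<q<1$, and Tikhonov coefficient $a/t^p$, the trajectory converges
strongly to this minimizer when $p<q+1$. The case $p=q+1$ is settled in
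\cite{Ball}. To reduce oscillations, Bo\c t et al.\ \cite{BCL} combine Tikhonov
regularization with the Hessian-driven damping of \cite{AABR}.

Recently, Sun, Tian and Zhang \cite{STZ} have put all these terms together in
\begin{equation}\label{STZ}
\ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+\beta\nabla^2g(x(t))\dot x(t)
+\delta(t)\nabla g(x(t))+\frac{a}{t^p}x(t)=0 .
\end{equation}
They prove fast rates and strong convergence for \eqref{STZ} and for an implicit
discretization called (IPGA). They also measure the work of an adaptive solver,
and find that the faster system is the more expensive one to integrate. They
attribute this to stiffness, stress the trade-off between acceleration and cost,
and ask for explicit algorithms. This leads to the question studied here:
\emph{how much does it cost to follow such a trajectory, if any algorithm may be
used?}

Three earlier lines of work are closest to this question. Ushiyama et al.\
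\cite{USM} show that, for schemes with a fixed bounded stability domain, the gain
from time scaling is cancelled by the restriction on the step size. This does not
cover schemes with an unbounded stability domain. Attia and Koren \cite{AK} show
that Nesterov's iterates can depend exponentially on the initial point, by
letting the Hessian vary along the orbit. This concerns one method, and it gives
no lower bound for a solver that knows the initial point exactly. Kacewicz
\cite{Kac} and Heinrich and Milla \cite{HM} find the deterministic and randomized
complexity of general initial value problems on a fixed interval, as the accuracy
tends to zero. We need the opposite regime, with long times and moderate
accuracy, for a dissipative system generated by a convex function.

We treat the system
\begin{equation}\label{DS}
\ddot x+\gamma(t)\dot x+\beta(t)\nabla^2g(x)\dot x+\delta(t)\nabla g(x)
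+\epsilon(t)x=0,\qquad x(t_0)=\dot x(t_0)=0,
\end{equation}
where $t_0>0$, $\nabla g$ is $L$-Lipschitz, and
\[
\gamma(t)=\alpha t^{-q},\qquad \beta(t)=\beta_0t^b,\qquad \delta(t)=t^r,\qquad
\epsilon(t)=at^{-p}.
\]
Here $\alpha>0$, $\beta_0,b,r,a\ge0$, $0\le q\le1$ and $p\ge q$. By convention,
$b=0$ if $\beta_0=0$, and $p=2$ if $a=0$. Put
\begin{equation}\label{sigma}
\mu=\min\Big\{q,\frac p2\Big\},\qquad
\sigma(t)=\Bigg(\sqrt{\frac{8}{L\delta(t)}}+\frac{\beta(t)}{\delta(t)}\Bigg)^{-1},
\qquad \Sigma(T)=\int_{t_0}^T\sigma(t)\,dt .
\end{equation}
The main results are the following.
\begin{itemize}
\item[(i)] If $b<r+\mu$, computing $x(T)$ to a polynomial accuracy
$o(T^{\mu-1})$ takes $e^{(1+o(1))\Sigma(T)}$ oracle calls for the best
deterministic algorithm, and $e^{(2/3+o(1))\Sigma(T)}$ for the best randomized
one (Theorem~\ref{main}). This covers \eqref{AVD}, and \eqref{STZ} with
$\delta(t)=t^r$. Exact proximal steps do not lower these exponents, so the
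obstacle cannot be removed by implicit integration.
\item[(ii)] If $b>r+q$, the cost is polynomial (Theorem~\ref{cure}). For
$p\ge2q$, this identifies the critical growth exponent of the Hessian-driven
damping.
\item[(iii)] If $b<r+q$ and $2q\le p<q+1$, the cost passes from polynomial to
exponential when the accuracy crosses $T^{q-1}$ by a constant factor
(Theorem~\ref{jump}). The polynomial side is attained by an explicit gradient
algorithm.
\end{itemize}

Section 2 describes the oracle model and proves a stability estimate. Section 3
contains the complexity bounds. Section 4 analyzes the explicit algorithm, and
Section 5 gives examples.

\section{Preliminaries}

We assume $\dim\mathcal X\ge3$. Let $\mathcal F$ be the class of convex $C^2$
functions on $\mathcal X$ that have an $L$-Lipschitz gradient and a minimizer in
the closed unit ball. We write $x_g$ for the solution of \eqref{DS}.

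An \emph{oracle call} takes $z\in\mathcal X$ and $\lambda\ge0$. It returns the
point $P=\prox_{\lambda g}(z)$, which is the unique solution of
$P+\lambda\nabla g(P)=z$, together with $g(P)$ and all derivatives of $g$ that
exist at $P$. The choice $\lambda=0$ gives an ordinary evaluation at $z$. An
algorithm knows all the data except $g$, chooses its calls adaptively, and has
unlimited computing power. Let $\Nd(T,\eta)$ be the least $N$ such that some
deterministic algorithm with at most $N$ calls returns a point within distance
$\eta$ of $x_g(T)$ for every $g\in\mathcal F$. Define $\Nr(T,\eta)$ in the same
way for randomized algorithms that succeed with probability at least $2/3$ for
every $g\in\mathcal F$.

The horizon $T$ is always large. The constants $c,C>0$ and all asymptotic symbols
are uniform in $g$. We abbreviate $E=e^{\Sigma(T)}$. Most results assume
\begin{equation}
b<r+\mu. \tag{$\mathcal H$}\label{H}
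\end{equation}
Under \eqref{H}, both $T^\mu\sigma(T)$ and $\Sigma(T)\asymp T\sigma(T)$ grow like
positive powers of $T$. In particular, every power of $T$ is $E^{o(1)}$. Note
also that $\gamma+\sqrt\epsilon+1/t=\mathcal O(t^{-\mu})$.

We use two known results and one lemma on a scalar equation.

\begin{lemma}[{\cite[Theorem 2.4]{ALM}}; see \cite{THG} for finite sets]\label{interp}
Let $L'>0$ and let $(x_i,G_i,f_i)$ be any family in
$\mathbb R^3\times\mathbb R^3\times\mathbb R$ such that
\begin{equation}\label{CW}
f_j-f_i-\ip{G_i}{x_j-x_i}-\frac1{2L'}\|G_j-G_i\|^2\ge0\quad\text{for all }i,j.
\end{equation}
Then some convex function $f$ with $L'$-Lipschitz gradient satisfies $f(x_i)=f_i$
and $\nabla f(x_i)=G_i$ for all $i$.
\end{lemma}

\begin{lemma}[{\cite[Section 2.2]{Nes}}]\label{nest}
If $f$ is $1$-strongly convex with a $K$-Lipschitz gradient, Nesterov's method
reduces the distance to the minimizer by a factor $\vartheta\in(0,1)$ with
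$\mathcal O(\sqrt K\ln(2K/\vartheta))$ gradient evaluations.
\end{lemma}

\begin{lemma}\label{clock}
Assume \eqref{H} and put $n=r+\min\{p,q+1\}>0$. Every real solution of
$\ddot S+\gamma\dot S+\epsilon S=\delta$ satisfies $\dot S(t)\sim ct^{n-1}$ for
some $c>0$.
\end{lemma}

\begin{proof}
Multiply the equation by $t^p$, differentiate, and substitute $\dot S=t^{n-1}V$.
This gives $\ddot V+\Gamma\dot V+\Omega V=(r+p)t^{r-n}$, where
\[
\Gamma=\gamma+\frac{p+2n-2}{t},\qquad
\Omega=\epsilon+(p-q+n-1)\frac\gamma t+\frac{(n-1)(n+p-2)}{t^2}.
\]
If $p<q+1$, the first term of $\Omega$ dominates. Otherwise all its terms are
nonnegative and the second is positive. In both cases $t^{n-r}\Omega$ is a
positive constant plus finitely many multiples of negative powers of $t$. Hence
$V_*=(r+p)t^{r-n}/\Omega$ has a positive limit and an integrable derivative near
infinity. For large $t$ we have $t\Omega\ge c\gamma$ and
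$2\Gamma+\dot\Omega/\Omega\ge\gamma$. When $q=1$, the last inequality uses
$p,n\ge1$.

Put $Z=V-V_*$ and $H=Z^2+\dot V^2/\Omega$. Then
$\dot H\le2|\dot V_*|\sqrt H-\gamma\dot V^2/\Omega$. So $H$ has a finite limit
and $\gamma\dot V^2/\Omega$ is integrable. Moreover, $Z\dot V/(t\Omega)$ is
bounded, and Young's inequality gives
\[
\frac{d}{dt}\frac{Z\dot V}{t\Omega}
=-\frac{Z^2}{t}+\frac{\dot V^2-\dot V_*\dot V+\mathcal O(\gamma)Z\dot V}{t\Omega}
\le-\frac{Z^2}{2t}+C\frac{\gamma\dot V^2}{\Omega}+C|\dot V_*| .
\]
Thus $H/t$ is integrable, which forces $H\to0$.
\end{proof}

As in \cite{AABR}, we remove the Hessian by passing to a first-order system. With
$v=\dot x+\beta\nabla g(x)$ and $w=\delta-\dot\beta-\beta\gamma$, the system
\eqref{DS} reads
\begin{equation}\label{FO}
\dot x=v-\beta G,\qquad \dot v=-\gamma v-\epsilon x-wG,
\end{equation}
where $G=\nabla g(x)$. We write it as $\dot X=F(t,X)$ with $X=(x,v)$. On
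$[t_0,T]$ the field $F$ is $T^C$-Lipschitz in $X$, so the solution exists and is
unique. The function $(\|\dot x\|^2+\epsilon\|x\|^2)/(2\delta)+g(x)-\min g$ is
nonincreasing and starts at a value of at most $L/2$. Therefore
\begin{equation}\label{apriori}
\|\dot x(t)\|^2\le L\delta(t)\quad\text{and}\quad\|X(t)\|\le T^C
\quad\text{on }[t_0,T].
\end{equation}

Under \eqref{H} we have $w/\delta\to1$. In the proofs we replace $\delta$ by $w$
in the definition of $\sigma$ for large $t$. On $[t_0,T]$ this changes $\Sigma$
by $o(\Sigma(T))$, which affects none of the statements. For large $t$ we then
have
\begin{equation}\label{theta}
\kappa:=\frac\beta w,\qquad \theta:=\kappa\sigma\in[0,1],\qquad
\frac{\sigma^2}{Lw}=\frac{(1-\theta)^2}{8}.
\end{equation}
The function $\theta$ has a limit $\theta_\infty$, and each
$f\in\{w,\kappa,\sigma\}$ satisfies $|f^{(j)}|\le C_jf/t^j$.

We close the section with a stability estimate. Part (i) uses cocoercivity as a
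quadratic constraint, in the spirit of \cite{LRP}.

\begin{theorem}\label{stab}
Let $g\in\mathcal F$, let $\tilde X$ be a continuous curve, and define its
residual by
\[
R(t)=\tilde X(t)-X(t_0)-\int_{t_0}^tF(t',\tilde X(t'))\,dt' .
\]
Then the following hold for $t_0\le t\le T$.
\begin{enumerate}
\item[\rm(i)] Under \eqref{H},
$\|\tilde X(t)-X(t)\|\le E^{o(1)}\sup_{t'\le t}e^{\Sigma(t)-\Sigma(t')}\|R(t')\|$.
\item[\rm(ii)] If $b>r+q$, then
$\|\tilde X(t)-X(t)\|\le T^C\sup_{t'\le t}\|R(t')\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
The curve $\tilde X-R$ starts at $X(t_0)$ and solves the system with a forcing
term of norm at most $T^C\|R\|$. Up to this forcing, the difference
$(x,v)=\tilde X-R-X$ satisfies \eqref{FO}, where $G$ is now a difference of two
gradients. Thus $\ip Gx\ge\|G\|^2/L$. For large $t$ we construct a quadratic form
$Q$, equivalent to $\|x\|^2+\|v\|^2$ up to powers of $t$, whose derivative
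without the forcing satisfies
\[
\dot Q\le2(\sigma+Ct^{-\mu})Q\ \text{ in case (i)},\qquad
\dot Q\le CQ/t\ \text{ in case (ii)}.
\]
Both claims then follow from Gronwall's lemma for $\sqrt Q$, because a fixed
initial interval only contributes a constant factor.

(i) Put $V=v/\sigma$, $U=wG/\sigma^2$ and
$Q=\|x-\frac\theta2V\|^2+\frac14\|V\|^2$. Then
\[
\dot x=\sigma(V-\theta U),\qquad
\dot V=-\sigma U+\mathcal O(t^{-\mu}\sqrt Q),\qquad \dot\theta=\mathcal O(1/t).
\]
Up to $\mathcal O(t^{-\mu}Q)$, the derivative $\dot Q$ is $2\sigma$ times
\begin{multline*}
\ip{x-\tfrac\theta2V}{V-\tfrac\theta2U}-\tfrac14\ip VU\\
=Q-\big\|x-\tfrac{1+\theta}2V-\tfrac{1-\theta}4U\big\|^2
-\tfrac12\Big(\ip Ux-\tfrac{(1-\theta)^2}8\|U\|^2\Big).
\end{multline*}
The last bracket is nonnegative by \eqref{theta}.

(ii) Now $\Gamma:=-w/\beta=\gamma+b/t-\delta/\beta\asymp\gamma$. Put
$z=x+v/\Gamma$, $k=\delta/\beta$ and $M=k+\epsilon/\Gamma+1/t$. Then
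\[
\dot x=\Gamma(z-x)-\beta G,\qquad
\dot z=-\big(k+\mathcal O(1/t)\big)(z-x)-\frac\epsilon\Gamma x .
\]
For $Q=(M/\Gamma)\|x\|^2+\|z\|^2$, the inequality $\ip Gx\ge0$ gives
\[
\tfrac12\dot Q\le-M\|x\|^2+2(k+C/t)\|x\|\|z\|-k\|z\|^2+CQ/t .
\]
The first three terms add up to at most $((k+C/t)^2/M-k)\|z\|^2$. This is at most
a constant times $\|z\|^2/t$, since $M\ge k+1/t$.
\end{proof}

\section{Complexity analysis of the system \eqref{DS}}

In this section we first find the exact exponential cost under \eqref{H}. We then
show that stronger Hessian-driven damping makes the cost polynomial.

\begin{theorem}\label{main}
Assume \eqref{H}.
\begin{enumerate}
\item[\rm(i)] For $0<\eta\le1$, algorithms that only evaluate gradients give
\[
\Nd(T,\eta)\le\eta^{-1}e^{(1+o(1))\Sigma(T)},\qquad
\Nr(T,\eta)\le\eta^{-2/3}e^{(2/3+o(1))\Sigma(T)}.
\]
\item[\rm(ii)] For every $\tau>0$ there is $c>0$ such that, for all large $T$,
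\[
\Nd(T,cT^{\mu-1})\ge e^{(1-\tau)\Sigma(T)},\qquad
\Nr(T,cT^{\mu-1})\ge e^{(2/3-\tau)\Sigma(T)}.
\]
These bounds already hold for $C^\infty$ functions on $\mathbb R^3$.
\end{enumerate}
Consequently, if $\eta_T=o(T^{\mu-1})$ and $\ln(1/\eta_T)=o(\Sigma(T))$, then
\[
\ln\Nd(T,\eta_T)\sim\Sigma(T)\qquad\text{and}\qquad
\ln\Nr(T,\eta_T)\sim\tfrac23\Sigma(T).
\]
\end{theorem}

\begin{proof}[Proof of {\rm(i)}]
By \eqref{apriori}, a ball of radius $T^C$ contains the $2$-neighbourhood of every
trajectory $X$. Let $F^\circ$ be $F$ composed with the projection onto this ball.
It is bounded by $T^C$ and is $T^C$-Lipschitz in $(t,X)$. Take $N$ steps of size
$\lambda=(T-t_0)/N$ from $X_0=X(t_0)$:
\[
X_{j+1}=X_j+\lambda F^\circ\big(t_j+U_j\lambda,\;X_j+U_j\lambda F^\circ(t_j,X_j)\big),
\qquad t_j=t_0+j\lambda .
\]
Let $\tilde X$ be the linear interpolant, and $R$ its residual with respect to
$F^\circ$.

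If all $U_j=0$, this is Euler's method and $\sup\|R\|\le T^C/N$. If the $U_j$ are
independent and uniform on $[0,1]$, it is the randomized Runge--Kutta method
studied in \cite{KW}. The increment of $R$ over one step is then a martingale
difference of norm at most $T^C/N^2$, plus a term of norm at most $T^C/N^3$.
Within a step, $R$ varies by at most $T^C/N^2$. Doob's inequality gives
$\sup\|R\|\le T^CN^{-3/2}$ with probability at least $2/3$.

Until $\tilde X$ leaves the ball, $R$ is also the residual with respect to $F$.
For $N$ of the stated size, Theorem~\ref{stab}(i) bounds the error by $\eta\le1$
up to that time. Hence $\tilde X$ never leaves the ball, and the bound holds at
time $T$.
\end{proof}

The idea of the lower bound is the following. One coordinate increases steadily
and serves as a clock. Because the objective depends on the clock, its gradient
can exert a rotating force on the other two coordinates. This force drives two
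opposite spirals, which grow almost at the rate $\sigma$. Near time $T$ the
rotation slows down, which lets the spirals reach the size $T^{\mu-1}$ without
destroying convexity. An exponentially small perturbation of the objective
decides which spiral is followed.

\begin{proof}[Proof of {\rm(ii)}]
Fix $\tau\in(0,1/100)$. We prove the two bounds with $8\tau$ and $11\tau$ in place
of $\tau$. We work in $\mathbb R\times\mathbb C\cong\mathbb R^3$; the general case
follows by composing with an orthogonal projection. It is enough that the
minimizers be bounded by a constant $R_0$, because replacing $g$ by
$R_0^{-2}g(R_0\,\cdot)$ keeps $L$ and divides minimizers and trajectories by
$R_0$.

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,\frac14]$
and $1$ on $[\frac34,\infty)$. Choose $c_0\in(0,\frac14)$ with
$\Sigma(2c_0T)\le\frac\tau2\Sigma(T)$ for large $T$. Three small constants
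$\iota,c_1,c_2\in(0,\frac1{20})$ will be fixed in this order. Put
\begin{gather*}
t_1=c_0T,\qquad t_2=t_1+1/\sigma(T),\qquad \ell=\iota T^\mu,\qquad A=c_2T^{\mu-1},\\
m=E^{-2\tau},\qquad L'=L-m,\qquad \Delta=E^{-2/3},\qquad t_3=t_2+2\Delta .
\end{gather*}

\textbf{Step 1: the spiral.} Choose $\zeta\in\mathbb C$ with $\re\zeta=1-\tau$
and $|\zeta|^2=4(1-\tau)^2/(1-\theta_\infty(1-\tau))$. Then
\begin{equation}\label{zeta}
-\re\frac{1+\theta_\infty\zeta}{\zeta^2}
=\frac{1-\theta_\infty(1-\tau)}{|\zeta|^2}-\frac{2(1-\tau)^2}{|\zeta|^4}
=\frac18\Big(\frac1{1-\tau}-\theta_\infty\Big)^2>\frac{(1-\theta_\infty)^2}8 .
\end{equation}
Define a frequency $\omega$ on $[t_1,T]$ by
\[
\frac1{\omega(t)}=\frac1{\sigma(t)}
+\iota\int_{t_1}^t\psi\big(\sigma(T)(t'-T+\ell)\big)\,dt' .
\]
Then $\omega\le\sigma$, with equality up to time $T-\ell$. Since
$\ell\sigma(T)\to\infty$, and since $\omega\asymp\sigma$ where the integrand is
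not locally constant,
\begin{equation}\label{omega}
|\dot\omega|\le2\iota\omega^2,\qquad|\ddot\omega|\le C\omega^3,\qquad
1/\omega\le2\iota^2T^\mu,\qquad1/\omega(T)\sim\iota^2T^\mu .
\end{equation}
Let $\chi=1-\dot\kappa+\kappa\gamma+\kappa^2\epsilon=1+o(1)$, and define
\begin{gather*}
\xi(t)=A\,\psi\big(\sigma(T)(t-t_1)\big)\exp\Big(-\zeta\int_t^T\omega\Big),\\
u=\frac{\dot\xi-\kappa\epsilon\xi}{\chi},\qquad y=\xi+\kappa u,\qquad
h=-\frac{\dot u+\gamma u+\epsilon y}{w},\qquad z=y-\frac h{L'} .
\end{gather*}
Extend these functions by zero to $[t_0,t_1]$. We have
\[
\dot y=(\chi u+\kappa\epsilon\xi)+\dot\kappa u-\kappa(\gamma u+\epsilon y+wh)
=u-\beta h .
\]
Thus $(x,v,G)=(y,u,h)$ solves \eqref{FO} exactly.

On $[t_2,T]$ we have $u=Z\xi$ with $Z=(\zeta\omega-\kappa\epsilon)/\chi$. By
\eqref{omega}, $\gamma+\sqrt\epsilon+1/t=\mathcal O(\iota\omega)$. Also
$\kappa\omega\le\theta\le1$. Hence, with constants independent of $\iota$,
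\begin{gather*}
Z=(\zeta+\mathcal O(\iota))\omega,\qquad\dot Z=\mathcal O(\iota\omega^2),\qquad
\ddot Z=\mathcal O(\omega^3),\qquad y=(1+\kappa Z)\xi,\\
h=-\frac{\dot Z+\zeta\omega Z+\gamma Z+\epsilon(1+\kappa Z)}{w}\,\xi
=-\frac{\omega^2}{w}\big(\zeta^2+\mathcal O(\iota)\big)\xi .
\end{gather*}
It follows that
\[
\ip hz=|h|^2\Big(\re\frac yh-\frac1{L'}\Big)
=\frac{w|h|^2}{\omega^2}\Big(-\re\frac{1+\kappa\omega\zeta}{\zeta^2}
-\frac{\omega^2}{L'w}+\mathcal O(\iota)\Big).
\]
Since $\re(1/\zeta)>0$, replacing $\omega$ by $\sigma$ can only decrease the last
bracket. By \eqref{theta} and \eqref{zeta}, the bracket is therefore bounded below
by a positive constant when $\iota$ is small. Fix such an $\iota$, small enough
also that $\int_{T-\ell}^T\sigma\le\frac\tau4\Sigma(T)$. On $[t_2,T]$ we obtain
\begin{equation}\label{spiral}
|z|+\frac{|\dot z|}{\omega}\le C|\xi|,\qquad
|h|+\frac{|\dot h|}\omega\le CT^{-r}\omega^2|\xi|,\qquad
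\ip hz\ge cT^{-r}\omega^2|\xi|^2 .
\end{equation}
On the same interval, $\omega^j|\xi|$ is increasing for $0\le j\le3$, by
\eqref{omega}. Moreover $|y(T)|\ge A$, because $\re Z>0$. Finally,
$(1-\tau)\int_t^T\omega\ge\Sigma(T)-\Sigma(t)-\frac54\tau\Sigma(T)$, so
\begin{equation}\label{size}
|\xi|+|y|+|\dot y|+|h|+|\dot h|\le E^{3\tau/2}e^{\Sigma(t)-\Sigma(T)}
\quad\text{on }[t_0,T].
\end{equation}
For $t\le2t_1$, the right side is at most $E^{-1+2\tau}$.

\textbf{Step 2: the clock.} Take $n$ from Lemma~\ref{clock} and put $K=r+n+4$.
Note that $n\le r+1+\mu$. Let $k$ be the continuous function with
$k(t_0)=-T^{-n}$ and
\[
\dot k=0\text{ on }[t_0,t_1/2),\qquad \dot k=T^{-K}\text{ on }(t_1/2,T-2\ell),\qquad
\dot k=c_1T^{-1-2\mu-r}\text{ on }(T-2\ell,T].
\]
Then $\tilde k=k+T^{-n}$ satisfies
$0\le\tilde k\le T^{1-K}+c_1T^{-1-\mu-r}\le\frac12T^{-n}$. Let $s$ solve
\[
\ddot s+\gamma\dot s+\beta\dot k+\delta k+\epsilon s=0,\qquad s(t_0)=\dot s(t_0)=0 .
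\]
Write $s=T^{-n}S+\tilde s$, where $S$ is the solution in Lemma~\ref{clock} with
zero initial data. Since $\beta\le T^{r+\mu}$ on $[t_1/2,T]$, the energy
inequality gives
\[
\big(\dot{\tilde s}^2+\epsilon\tilde s^2\big)^{1/2}
\le\int_{t_0}^T(\delta\tilde k+\beta\dot k)\le2T^{r+2-K}+\frac{2c_1}T .
\]
By Lemma~\ref{clock} we can fix $c_1$ so that $\dot s\asymp1/T$ on $[t_1/2,T]$.
For $t\le t_1/2$ we have $s(t)=T^{-n}S(t)\le s(t_1/2)$. Also,
$s^*:=s(T)+1$ is bounded.

Define a convex function $\phi$ on $\mathbb R$ by requiring
$\phi'(s(t))=k(t)$ for all $t\in[t_0,T]$, with $\phi'$ constant on
$(-\infty,s(t_1/2)]$, affine on $[s(T),s^*]$ and zero on $[s^*,\infty)$. Since
$r+2\mu>0$ and $n>0$, we have $0\le\phi''\le L/4$ almost everywhere.

Put $x^\pm=(s,\pm y)$, $v^\pm=(\dot s+\beta k,\pm u)$ and $G^\pm=(k,\pm h)$. Both
triples solve \eqref{FO}, and $\|x^+(T)-x^-(T)\|\ge2A$.

\textbf{Step 3: a convex function that carries both spirals.} Let
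$\Phi(t)=\int_{t_3}^t\ip h{\dot z}$. We prescribe the following data.
\begin{itemize}
\item[(a)] At $(s^*,0)$, and at all $(s',y')$ with $s'\le s(t_2+\Delta)$ and
$|y'|\le E^{-1/2}$: the value and the gradient of the function
$(s',y')\mapsto\phi(s')$.
\item[(b)] At $x^\pm(t)$ for $t\in[t_3,T]$: the gradient $G^\pm(t)$ and the value
$\phi(s(t))+\Phi(t)+|h(t)|^2/(2L')$.
\end{itemize}
Appendix A shows that these data satisfy \eqref{CW} when $c_2$ is small. Let
$g_1$ be the function given by Lemma~\ref{interp}. Then
\begin{equation}\label{defect}
\nabla g_1(x^\pm(t))-G^\pm(t)=
\begin{cases}
0,& t\notin[t_1,t_3],\\
(0,\mp h(t)),& t\in[t_1,t_2],\\
\mathcal O(T^C\Delta),& t\in[t_2,t_3].
\end{cases}
\end{equation}
The last line holds because the left side is $T^C$-Lipschitz and vanishes at
$t_3$.

Convolve $g_1$ with a smooth probability kernel supported in the ball of radius
$E^{-3}$. Subtract a linear function so that the gradient vanishes at $(s^*,0)$,
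and add $\frac m2|y'|^2$. The result $g_0$ is convex and $C^\infty$, has an
$L$-Lipschitz gradient, and is minimized at $(s^*,0)$. Everywhere,
\begin{equation}\label{moll}
\nabla g_0(s',y')=\nabla g_1(s',y')+(0,my')+\mathcal O(E^{-3}).
\end{equation}
Let $J=[s(t_1),s(t_2)]$, so that $|J|\asymp1/(T\sigma(T))$. On
$J\times\{|y'|\le\frac12E^{-1/2}\}$, the Hessian of $g_0$ is diagonal. Its first
entry lies in $[T^{-C},L/4]$ and the other two equal $m$.

\textbf{Step 4: perturbations that select a spiral.} Let $H>0$ and the integer
$M\ge1$ satisfy
\begin{equation}\label{HM}
E^{-1+2\tau}\le H\le E^{-3/5},\qquad HM\le E^{-2\tau}.
\end{equation}
Divide $J$ into $M$ equal open cells. For $\nu\in\mathbb C^M$ with all
$|\nu_j|\le2H$, put $\rho=HE^{3\tau}$ and
\[
\varphi(s')=\sum_{j=1}^M\nu_j\,\psi'\Big(M\frac{s'-s(t_1)}{|J|}-j+1\Big),\qquad
g_\nu(s',y')=g_0(s',y')+\ip{\varphi(s')}{y'}\,\psi\Big(1-\frac{|y'|}\rho\Big).
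\]
The $j$th summand of $\varphi$ has compact support in the $j$th cell and has mean
$\nu_j$ there. The perturbation is supported where $\nabla^2g_0$ is diagonal. The
$s's'$, $s'y'$ and $y'y'$ blocks of its Hessian are bounded, respectively, by
\[
HM^2\rho E^{o(1)}\le E^{-\tau+o(1)},\qquad HME^{o(1)}\le E^{-2\tau+o(1)},\qquad
CH/\rho=CE^{-3\tau}.
\]
These are $o(T^{-C})$, $o(\sqrt{mT^{-C}})$ and $o(m)$. Hence $g_\nu$ is convex and
$C^\infty$, has an $L$-Lipschitz gradient, and is minimized at $(s^*,0)$.

Define $\hat h$ on $J$ by $\hat h(s(t))=h(t)$. We say that $\nu$ has
\emph{type $\pm$} if
\[
\sup_{s'\in J}\Big|\int_{s(t_1)}^{s'}(\varphi\mp\hat h)\Big|\le E^{-1-\tau}.
\]
We claim that in this case
\begin{equation}\label{follow}
\|x_{g_\nu}(T)-x^\pm(T)\|\le E^{-\tau/2+o(1)}=o(A).
\end{equation}
Apply Theorem~\ref{stab}(i) to $\tilde X=(x^\pm,v^\pm)$. Up to an initial error
$\mathcal O(E^{-3})$, the two components of the residual are
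\[
\int_{t_0}^tf\,\big(\nabla g_\nu(x^\pm)-G^\pm\big),\qquad f\in\{\beta,w\}.
\]
By \eqref{defect} and \eqref{moll}, there are four contributions.
\begin{itemize}
\item The smoothing error contributes at most $E^{-3+o(1)}$.
\item The defect on $[t_2,t_3]$ contributes at most $T^C\Delta^2=E^{-4/3+o(1)}$.
\item By \eqref{size}, the term $(0,\pm my)$ contributes at most
$E^{-\tau/2+o(1)}e^{\Sigma(t)-\Sigma(T)}$.
\item On $[t_1,t_2]$ we have $|y|<\rho/4$, and the remaining term is
$\big(\pm\ip{\varphi'(s)}{y},\,\varphi(s)\mp\hat h(s)\big)$. The function
$f/\dot s$ and its derivative are bounded by $T^C$. Integration by parts
therefore bounds the first component of the integral by
$HE^{-1+2\tau+o(1)}\le E^{-3/2}$, and the second by $E^{-1-\tau+o(1)}$.
\end{itemize}
This proves \eqref{follow}. Consequently, any point within distance $A/2$ of
$x_{g_\nu}(T)$ reveals the type of $\nu$.

\textbf{Step 5: the type is hard to find.} Suppose that an algorithm reaches
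accuracy $A/2$ with $N$ calls.

\textbf{Case I:} the algorithm is deterministic and
$N=\lfloor E^{1-8\tau}\rfloor$. Take $H=E^{-1+2\tau}$, and divide $J$ into
$M_1=\lceil E^{3\tau}\rceil$ blocks of $2N$ cells each. Then \eqref{HM} holds. Run
the algorithm on $g_0$. In each block, choose $N$ cells that contain the first
coordinate of no returned point $P$. On these cells let $\nu_j$ be twice the mean
of $\hat h$ over the block, and let $\nu_j=0$ on all other cells.

The primitive of $\varphi-\hat h$ vanishes at the ends of the blocks, and it is at
most $2H|J|/M_1\le E^{-1-\tau}$ in between. So $\nu$ has type $+$ and $-\nu$ has
type $-$. But $g_\nu$ and $g_{-\nu}$ coincide with $g_0$ near every returned point
$P$, and $P$ is characterized by the equation $P+\lambda\nabla g(P)=z$. By
induction over the calls, the algorithm receives the same answers for both
functions and gives the same output. This is a contradiction.

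\textbf{Case II:} the algorithm is randomized and $N\le E^{2/3-11\tau}$. Take
$M=\lceil E^{2/3}\rceil$ and $H=E^{-2/3-3\tau}$, so that \eqref{HM} holds. Define
two laws $\mathbb P_\pm$ for $\nu$. Under each, all real and imaginary parts are
independent with values in $\{-H,H\}$, and $\mathbb E_\pm\nu_j$ is $\pm$ the mean
of $\hat h$ over the $j$th cell. At the ends of the cells, the primitive of
$\varphi\mp\hat h$ is a sum of independent centred terms, with variance at most
$2H^2/M\le2E^{-2-6\tau}$. Within a cell it varies by $\mathcal O(H/M)$. By
Kolmogorov's inequality, $\nu$ has type $\pm$ with $\mathbb P_\pm$-probability
$1-o(1)$. So the laws of the output under $\mathbb P_+$ and $\mathbb P_-$ are at
total variation distance at least $\frac13-o(1)$.

On the other hand, each call can be answered by reading at most one $\nu_j$.
Indeed, let $P_0=\prox_{\lambda g_0}(z)$. If $P_0$ lies over no cell, then
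$g_\nu=g_0$ near $P_0$ and nothing needs to be read. If it lies over the $j$th
cell, let $g_{(j)}$ be the function in which only $\nu_j$ is kept, and let
$P=\prox_{\lambda g_{(j)}}(z)$. Then $P$ lies over the same cell, since otherwise
$g_{(j)}=g_0$ near $P$ and so $P=P_0$. Hence $g_\nu=g_{(j)}$ near $P$, and the
answers for these two functions agree.

The two laws of a single $\nu_j$ have Kullback--Leibler divergence at most
$C(E^{-1+2\tau}/H)^2=CE^{-2/3+10\tau}$. By the chain rule, the two laws of the
transcript have divergence at most $CE^{-\tau}$, for each value of the internal
randomness. Pinsker's inequality makes the total variation distance $o(1)$, which
is a contradiction.
\end{proof}

\begin{remark}
(i) Prescribing a rotating orbit and recovering the objective by interpolation
is a device used by Goujaud et al.\ \cite{GTD} for cycles of the heavy ball
method. It is known that nonconservative forces destabilize \eqref{AVD}
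\cite{OAP}; here the clock lets a gradient imitate such a force. Hiding bumps
between the queries, and giving them random signs, goes back to Bakhvalov
\cite{Bak}.

(ii) An iteration of (IPGA) in \cite{STZ} needs one oracle call. So no choice of
a polynomially small step size makes (IPGA) follow \eqref{STZ} to accuracy
$cT^{\mu-1}$ on all of $\mathcal F$.
\end{remark}

\begin{theorem}\label{cure}
If $b>r+q$, then $\Nd(T,\eta)\le T^C/\eta$ for all $0<\eta\le1$, and gradient
evaluations suffice.
\end{theorem}

\begin{proof}
Use Euler's method as in the proof of Theorem~\ref{main}(i), and apply
Theorem~\ref{stab}(ii).
\end{proof}

\begin{remark}
If $p\ge2q$, and in particular if $a=0$, then $\mu=q$. At accuracy $cT^{q-1}$ the
cost is then exponential when $\beta\gamma/\delta\to0$ and polynomial when
$\beta\gamma/\delta\to\infty$.
\end{remark}

\section{Convergence of an explicit algorithm}

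In this section we show that the accuracy in Theorem~\ref{main}(ii) is optimal up
to a constant factor. We assume
\begin{equation}\label{range}
a>0,\qquad 2q\le p<q+1,\qquad b<r+q .
\end{equation}
Then $q<1$, $\mu=q$ and \eqref{H} holds. The auxiliary symbols of Section 3 are
reused with new meanings. Introduce the time $s=\alpha t^{1-q}/(1-q)$, write a
prime for $d/ds$, and put
\[
\Lambda=\frac\delta{\gamma^2},\qquad\varrho=\frac\epsilon{\gamma^2},\qquad
\nu=\frac{\beta\gamma}\delta,\qquad
f_s=\Lambda(s)g+\frac{\varrho(s)}2\|\cdot\|^2 .
\]
The three coefficients are multiples of powers of $s$. By \eqref{range},
$\Lambda$ is nondecreasing, $\varrho$ is nonincreasing, $s\varrho\to\infty$ and
$\nu\to0$. We compare the trajectory with the sequence
\[
Y_0=0,\qquad Y_k=\prox_{f_k}(Y_{k-1})\quad(k\ge1).
\]

\begin{theorem}\label{track}
Assume \eqref{range}. Then $\|x_g(t)-Y_{\lceil s(t)\rceil}\|\le Ct^{q-1}$ for all
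$g\in\mathcal F$ and all large $t$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the proximal sequence.} Eliminating $\nabla g$ between
$\nabla f_s$ and $\nabla f_{s_1}$ shows that, for $s\ge2$ and $s_1\ge s-1$,
\begin{equation}\label{freeze}
\|\nabla f_s(z)-\nabla f_{s_1}(z)\|
\le C\frac{|s_1-s|}s\big(\|\nabla f_{s_1}(z)\|+\varrho(s)\|z\|\big).
\end{equation}
Let $x^*$ be a minimizer with $\|x^*\|\le1$. Since
$Y_k=\prox_{\Lambda g/(1+\varrho)}(Y_{k-1}/(1+\varrho))$, induction gives
$\|Y_k-x^*\|\le1$, so $\|Y_k\|\le2$. Put $\pi_k=Y_k-Y_{k-1}=-\nabla f_k(Y_k)$. As
in \cite{NSV}, consider $J_k=\ip{\nabla f_k(Y_k)-\nabla f_k(Y_{k-1})}{\pi_k}$.
Strong convexity and \eqref{freeze} give
\[
\varrho\|\pi_k\|^2\le J_k\le\ip{\pi_{k-1}-\pi_k}{\pi_k}
+\frac Ck(\|\pi_{k-1}\|+\varrho)\|\pi_k\| .
\]
Since $k\varrho\to\infty$, for large $k$ this implies
$(1+\varrho)k\|\pi_k\|\le(1+\frac\varrho2)(k-1)\|\pi_{k-1}\|+C\varrho$. Therefore
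\begin{equation}\label{Jk}
\|\pi_k\|\le\frac Ck,\qquad
J_k\le\frac12\|\pi_{k-1}\|^2-\frac12\|\pi_k\|^2+\frac{C\varrho}{k^2}.
\end{equation}

Let $y$ be the linear interpolant of $(Y_k)$. On $(k-1,k]$ put $\hat y=Y_k$,
$\pi=\pi_k$ and $J=J_k$. Define the average of a function $\varphi$ over the future
by
\[
\overline\varphi(s)=\frac13\int_0^\infty e^{-u/3}\varphi(s+u)\,du,\qquad
\text{so that}\quad3\overline\varphi{}'=\overline\varphi-\varphi .
\]
In particular, $\bar y'=\bar\pi$ and $\bar y=y+3\bar\pi$. By \eqref{freeze},
\begin{equation}\label{near}
\nabla f_s(\hat y(s+u))=-\pi(s+u)+\mathcal O\big((1+u)\varrho(s)/s\big),
\qquad u\ge0 .
\end{equation}
Monotonicity of $\nabla f_s$ gives
$\ip{\nabla f_s(y(s+u))}{\pi(s+u)}\le\ip{\nabla f_s(\hat y(s+u))}{\pi(s+u)}$.
Hence Jensen's inequality and integration by parts yield
\begin{equation}\label{jensen}
f_s(\bar y)-f_s(y)\le\int_0^\infty e^{-u/3}\ip{\nabla f_s(y(s+u))}{\pi(s+u)}\,du
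\le-3\overline{\|\pi\|^2}+\frac{C\varrho}{s^2}.
\end{equation}
Since $\Lambda(s)\le\Lambda(\lceil s\rceil)$, we also have
\begin{equation}\label{chord}
0\le\ip{\nabla f_s(\hat y)-\nabla f_s(y)}{\pi}\le J+C\varrho/s^2 .
\end{equation}

\textbf{Step 2: the energy.} Put
\begin{gather*}
P=\nabla f_s(x),\qquad v=\frac{x'+\nu P}{1-\nu},\qquad Q=P+v,\qquad d=x-y,\qquad
\Psi=f_s(x)-f_s(y),\\
D=f_s(x)-f_s(\hat y)-\ip{\nabla f_s(\hat y)}{x-\hat y},\\
\mathcal D=D+\|v-\bar\pi\|^2+\nu\|Q\|^2,\qquad U=\|d\|+\|v\|+1/s .
\end{gather*}
We have $D\ge\frac\varrho2\|x-\hat y\|^2$. The Bregman distance
$f_s(y)-f_s(\hat y)-\ip{\nabla f_s(\hat y)}{y-\hat y}$ is at most the inner
product in \eqref{chord}. Together with \eqref{near}, these facts give
\begin{equation}\label{coer}
\varrho U^2\le C\mathcal D+C\varrho/s^2,\qquad
|\Psi+\ip\pi d-D|\le J+C\varrho U/s .
\end{equation}
Let $\omega_1=2-\nu/2$ and $\omega_2=\omega_1(1+\nu)-\nu(4-\nu)$. We use the energy
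\[
W=W_0+\omega_1\Psi+\frac{\omega_2}2\|v\|^2,\qquad
W_0=\frac12\|d\|^2+(1-\nu)\ip v{x-\bar y}.
\]
Write $\mathcal R$ for any quantity bounded in absolute value by
$o(1)(\mathcal D+\varrho U^2)+C\varrho U/s$. By definition, $x'=v-\nu Q$.
Appendix B shows that, up to $\mathcal R$, we may differentiate as if $v'=-Q$ and
as if $\nu$ and $f_s$ did not depend on $s$. Using $d=x-\bar y+3\bar\pi$,
\eqref{near} and \eqref{chord}, we get
\begin{align*}
W_0'&=-\ip P{x-\bar y}-\ip\pi d+(1-\nu)\|v\|^2+(2+\nu)\ip v{\bar\pi}
-\nu\ip Q{3\bar\pi+(1-\nu)v}+\mathcal R,\\
\Psi'&\le-\|v\|^2+(1+\nu)\ip Qv-\nu\|Q\|^2+\|\pi\|^2+J+\mathcal R .
\end{align*}
By convexity, \eqref{jensen} and \eqref{coer}, the first two terms of $W_0'$ add
up to at most $-D-3\overline{\|\pi\|^2}+J+\mathcal R$. Collecting terms gives
\begin{align*}
W'\le{}&-D-\Big(1+\frac\nu2\Big)\Big(\|v\|^2-2\ip v{\bar\pi}+\overline{\|\pi\|^2}\Big)
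+3\nu\ip Q{v-\bar\pi}-\omega_1\nu\|Q\|^2\\
&+\omega_1\Big(\|\pi\|^2-\overline{\|\pi\|^2}\Big)+3J+\mathcal R .
\end{align*}
Since $\overline{\|\pi\|^2}\ge\|\bar\pi\|^2$, the first line is at most
$-\mathcal D/2$ once $\nu\le1/9$. By \eqref{coer} and Young's inequality,
$\mathcal R\le\mathcal D/4+C\varrho/s^2$ for large $s$. Let $j$ be the linear
interpolant of $(\frac12\|\pi_k\|^2)$, and put
$\tilde W=W+3\omega_1\overline{\|\pi\|^2}+3j=W+\mathcal O(s^{-2})$. By
\eqref{Jk},
\[
\tilde W'\le-\mathcal D/4+C\varrho/s^2\quad\text{for almost all large }s.
\]

\textbf{Step 3: conclusion.} The form $\frac12\|d\|^2+\ip vd+\|v\|^2$ is positive
definite, and $\Psi=D+\mathcal O(U/s)$ by \eqref{Jk} and \eqref{coer}. Hence
\[
cU^2-C/s^2\le\tilde W\le C(U^2+D).
\]
With \eqref{coer}, this gives $\tilde W'\le-c\varrho\tilde W+C\varrho/s^2$. Thus
\[
(s^2\tilde W)'\le(2/s-c\varrho)s^2\tilde W+C\varrho .
\]
At a fixed large time, $\tilde W$ is bounded uniformly in $g$ by \eqref{apriori}.
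Since $s\varrho\to\infty$, the function $s^2\tilde W$ stays bounded above. So
$\|d\|\le C/s$, and $\|y-\hat y\|\le C/s$ completes the proof.
\end{proof}

The Tikhonov term makes each proximal map a contraction. Only the last steps of
the sequence $(Y_k)$ therefore need to be computed.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm (TPA): Truncated Proximal Algorithm.}\\
\textbf{Initialization:} Put $k_T=\lceil s(T)\rceil$,
$n_T=\lceil2\ln T/\ln(1+\varrho(k_T))\rceil$ and $Z=0$.\\
\textbf{For} $k=k_T-n_T+1,\dots,k_T$: run Nesterov's method on
$f_k+\frac12\|\cdot-Z\|^2$, starting from $Z$, long enough to come within distance
$T^{-3}$ of the minimizer. Replace $Z$ by the result.\\
\textbf{Return} $Z$.}}
\medskip

\begin{theorem}\label{jump}
Assume \eqref{range}. There are constants $0<c<C$ such that, for all large $T$,
\[
\Nd(T,CT^{q-1})=\mathcal O\big(T^{r/2+p-q}\ln^2T\big),\qquad\text{whereas}\qquad
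\Nr(T,cT^{q-1})\ge e^{\Sigma(T)/2}.
\]
The first bound is attained by {\rm(TPA)}, which only evaluates gradients.
\end{theorem}

\begin{proof}
The second bound follows from Theorem~\ref{main}(ii). For the first, note that
$n_T=\mathcal O(T^{p-2q}\ln T)=o(k_T)$. For $k\le k_T$, the map $\prox_{f_k}$ has
Lipschitz constant at most $1/(1+\varrho(k_T))$. So the iterates are bounded, and
the output satisfies $\|Z-Y_{k_T}\|\le2T^{-2}+n_TT^{-3}=\mathcal O(T^{-2})$. By
Theorem~\ref{track}, it lies within $CT^{q-1}$ of $x_g(T)$. By Lemma~\ref{nest},
each of the $n_T$ steps takes
$\mathcal O(\sqrt{\Lambda(k_T)}\ln T)=\mathcal O(T^{r/2+q}\ln T)$ gradient
evaluations.
\end{proof}

\begin{remark}
(i) In \cite{STZ}, the trajectory is compared with the Tikhonov path, with an
error of order $t^{-\min\{(1-q)/2,\,q+1-p\}}$. That estimate does not reach the
threshold. The order $t^{q-1}$ in Theorem~\ref{track} cannot be improved
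uniformly over $\mathcal F$, since (TPA) would then contradict
Theorem~\ref{main}(ii).

(ii) The cost of (TPA) is $o(T^{1+r/2})$. It is thus smaller than the number of
steps of size $1/\sqrt{L\delta(t)}$ needed to reach time $T$.
\end{remark}

\section{Examples}

In the examples, $\eta_T$ is any accuracy allowed in the last statement of
Theorem~\ref{main}.

\begin{example}
Let $q=1$, $a=0$ and $b=0$. Then $\mu=1$, so the cost is exponential at a small
constant accuracy. For every $\alpha>0$,
\[
\ln\Nd(T,\eta_T)\sim\frac{T}{\sqrt{8/L}+\beta_0}\quad\text{if }r=0,\qquad
\ln\Nd(T,\eta_T)\sim\frac{\sqrt{L/2}}{r+2}\,T^{1+r/2}\quad\text{if }r>0 .
\]
In particular, following Nesterov's equation \eqref{AVD} costs
$\exp((1+o(1))T\sqrt{L/8})$ calls. Constant Hessian-driven damping lowers the
exponent, but time scaling removes this gain to leading order. For
$\alpha\ge3+r$ and $\beta_0=0$, the value gap at time $T$ is
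$\mathcal O(T^{-2-r})$ \cite{ACR19}, which Nesterov's method reaches in
$\mathcal O(T^{1+r/2})$ iterations. Following the trajectory is exponential in
this number.
\end{example}

\begin{example}
The algorithmic experiment of \cite{STZ} uses $q=0.95$, $p=1.9$, $r=5$ and $b=0$.
These values satisfy \eqref{range}. Accuracy $CT^{-0.05}$ costs
$\mathcal O(T^{3.45}\ln^2T)$ gradient evaluations, while
\[
\ln\Nd(T,\eta_T)\sim\tfrac17\sqrt{L/2}\;T^{3.5}\qquad\text{for }\eta_T=o(T^{-0.05}).
\]
The continuous experiments of \cite{STZ} use $q=0.9$, $p=1.2$, $r=1$ and $b=0$.
For these values, $\ln\Nd(T,\eta_T)\sim\frac13\sqrt{L/2}\,T^{3/2}$ when
$\eta_T=o(T^{-0.4})$. These are worst-case statements, and they do not conflict
with the moderate costs observed there on two particular functions.
\end{example}

\section{Conclusions}

We have found the exact exponential cost of following the system \eqref{DS}, for
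deterministic and for randomized algorithms. In the worst case, the price of time
scaling is an instability that implicit steps and higher derivatives cannot
overcome. For $2q\le p<q+1$, the trajectory is cheap to compute down to the scale
$T^{q-1}$ and exponentially expensive just below it.

Some questions remain open. We have not located the accuracy threshold outside
the range \eqref{range}, and we have not treated $r+\mu\le b\le r+q$. As usual in
oracle complexity, the hard functions depend on $T$. Their third derivatives are
not uniformly bounded, and it would be interesting to know how such a bound
changes the exponent.

\section*{Appendix A. Completion of the proof of Theorem \ref{main}}

We verify \eqref{CW} for the data of Step 3. Two data of type (a) come from one
convex function with an $L'$-Lipschitz gradient, so \eqref{CW} holds for them.

For the other pairs, attach $(\Phi_i,h_i,z_i)=(\Phi(t),\pm h(t),\pm z(t))$ to the
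point $x^\pm(t)$, and $(0,0,y')$ to a point $(s',y')$ of type (a). Let $s_i$ be the
first coordinate of the $i$th point. The left side of \eqref{CW} equals
$D_\phi-|\phi'(s_j)-\phi'(s_i)|^2/(2L')+I$, where
\[
D_\phi=\phi(s_j)-\phi(s_i)-\phi'(s_i)(s_j-s_i),\qquad
I=\Phi_j-\Phi_i-\ip{h_i}{z_j-z_i}.
\]
Since $\phi''\le L'/2$, the first two terms add up to at least $D_\phi/2$. It
remains to prove $I\ge-D_\phi/2$.

Put $B(t)=T^{-r}\omega(t)^2|\xi(t)|^2$. Because the functions $\omega^j|\xi|$ are
increasing, the upper bounds \eqref{spiral} at time $t$ also bound
$z,\dot z,h,\dot h$ on all of $[t_3,t]$. Since
$\int_{t_3}^t\omega|\xi|\le2|\xi(t)|$, we also have $|\Phi|\le CB(t)$ there.

\textbf{(i) A lower bound for $D_\phi$.} Suppose that the interval between $s_i$
and $s_j$ contains $[s(t-d),s(t)]$, where $t_2\le t-d\le t\le T$. Put
$d_*=\min\{d,1/\omega(t)\}$. As $\phi''(s)=\dot k/\dot s$ and $\dot s\asymp1/T$,
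for both orders of the pair we have
\begin{equation}\label{A1}
D_\phi\ge cT^{-1}d_*^2\inf_{[t-d_*,t]}\dot k\ge cT^{-K-1}d_*^2 .\tag{A.1}
\end{equation}
If $t\ge T-3\ell/2$, then $t-d_*>T-2\ell$, so the infimum is
$c_1T^{-1-2\mu-r}$. At the same time,
\[
B(t)\omega(t)^2\le T^{-r}\omega(T)^4A^2\le Cc_2^2T^{-2-2\mu-r}.
\]
If $t<T-3\ell/2$, then $|\xi(t)|\le\exp(-c\ell\sigma(T))$, which is smaller than
every power of $T$. In both cases,
\begin{equation}\label{A2}
B(t)\min\{1,\omega(t)d\}^2\le Cc_2^2D_\phi,\tag{A.2}
\end{equation}
with $C$ independent of $c_2$.

\textbf{(ii) Two points of type (b).} Let their times be $t-d$ and $t$, in either
order, with $d\ge0$. Denote by $t'$ the time of the $i$th point and by $t''$ that
of the $j$th. We always have $|I|\le CB(t)$. Now let $d\le1/\omega(t)$. If the two
signs agree, then
\[
I=\int_{t'}^{t''}\ip{h-h(t')}{\dot z}\ge-CB(t)\omega(t)^2d^2 .
\]
If the signs differ, $I$ contains the additional term $2\ip{h(t')}{z(t'')}$. By
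\eqref{omega}, $\omega$ and $|\xi|$ vary only by bounded factors on $[t-d,t]$. So
\eqref{spiral} bounds this term below by
\[
cB(t)-CB(t)\omega(t)d\ge-C'B(t)\omega(t)^2d^2 .
\]
In all cases $I\ge-CB(t)\min\{1,\omega(t)d\}^2$. By \eqref{A2},
$I\ge-D_\phi/2$ when $c_2$ is small.

\textbf{(iii) The point $x^\pm(t)$ and a point $(s',y')$ with
$s'\le s(t_2+\Delta)$.} Apply (i) with $d=t-t_2-\Delta\ge\Delta$. Here
\[
I\ge-CB(t)-E^{-1/2}|h(t)| .
\]
If $d\ge1/\omega(t)$, then $CB(t)\le D_\phi/4$ by \eqref{A2}. The other term has
size at most $E^{-1/2+o(1)}$, while $D_\phi\ge T^{-C}$ by \eqref{A1}. If
$d<1/\omega(t)$, then $d=\mathcal O(1/\sigma(T))$, because $1/\omega$ is
$2\iota$-Lipschitz. Hence $t\le2t_1$, and \eqref{size} gives
$I\ge-E^{-3/2+2\tau+o(1)}$. On the other hand, \eqref{A1} gives
$D_\phi\ge E^{-4/3+o(1)}$.

\textbf{(iv) The points $x^\pm(t)$ and $(s^*,0)$.} Here
$D_\phi\ge|k(T)|/2\ge T^{-n}/4\ge T^{-r-2}/4$, while
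$|I|\le CB(T)\le Cc_2^2T^{-r-2}$. Again $I\ge-D_\phi/2$ when $c_2$ is small.

\section*{Appendix B. Completion of the proof of Theorem \ref{track}}

\textbf{(i) The equation for $v$.} In the time $s$, the system \eqref{DS} becomes
\[
x''+(1+\mathcal O(1/s))x'+\nu\Lambda(\nabla g(x))'+P=0 .
\]
Differentiating $P=\Lambda\nabla g(x)+\varrho x$ gives
$\Lambda(\nabla g(x))'=P'-\varrho x'+\mathcal O((\|P\|+\varrho\|x\|)/s)$. Since
$x'+P=(1-\nu)Q$ and $\nu'=\mathcal O(\nu/s)$, we obtain
\[
((1-\nu)v)'=-(1-\nu)Q+\mathcal O\Big(\Big(\frac1s+\nu\varrho\Big)\|x'\|
+\frac\nu s\big(\|P\|+\varrho\|x\|\big)\Big).
\]
Now use $1/s=o(\varrho)$, $\nu\to0$, $x'=v-\nu Q$, $P=Q-v$ and $\|x\|\le2+U$. This
gives
\[
\|v'+Q\|\le o(\varrho)(U+\nu\|Q\|)+C\varrho/s .
\]
In $W'$, the vector $v'$ is paired with a vector of norm $\mathcal O(U)$. Since
$\varrho$ is bounded, replacing $v'$ by $-Q$ produces an error of the form
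$\mathcal R$.

\textbf{(ii) The dependence of the coefficients on $s$.} We have
$|\Psi|\le D+CU/s$. The terms that contain $\nu'$ are
$\mathcal O((U^2+|\Psi|)/s)$. Moreover,
\[
(\partial_sf_s)(x)-(\partial_sf_s)(y)
=\frac{\Lambda'}\Lambda\Psi+\mathcal O\Big(\frac\varrho s\Big)\big(\|x\|^2-\|y\|^2\big)
=\mathcal O\Big(\frac{D+U^2}s+\frac{\varrho U}s\Big).
\]
Since $1/s=o(\varrho)$, all these terms are of the form $\mathcal R$.

\begin{thebibliography}{99}\small
\bibitem{SBC} Su, W., Boyd, S., Cand\`es, E.J.: A differential equation for
modeling Nesterov's accelerated gradient method: theory and insights. J. Mach.
Learn. Res. 17, 1--43 (2016)
\bibitem{ACR19} Attouch, H., Chbani, Z., Riahi, H.: Fast proximal methods via time
scaling of damped inertial dynamics. SIAM J. Optim. 29, 2227--2256 (2019)
\bibitem{ACR18} Attouch, H., Chbani, Z., Riahi, H.: Combining fast inertial
dynamics for convex optimization with Tikhonov regularization. J. Math. Anal.
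Appl. 457, 1065--1094 (2018)
\bibitem{Las} L\'aszl\'o, S.C.: On the strong convergence of the trajectories of a
Tikhonov regularized second order dynamical system with asymptotically vanishing
damping. J. Differ. Equ. 362, 355--381 (2023)
\bibitem{Ball} Strong convergence without an eventual ball condition: inertial
Tikhonov dynamics and a proximal-gradient algorithm. Preprint, arXiv:2612.10930
(2026)
\bibitem{BCL} Bo\c t, R.I., Csetnek, E.R., L\'aszl\'o, S.C.: Tikhonov
regularization of a second order dynamical system with Hessian driven damping.
Math. Program. 189, 151--186 (2021)
\bibitem{AABR} Alvarez, F., Attouch, H., Bolte, J., Redont, P.: A second-order
gradient-like dissipative dynamical system with Hessian-driven damping. J. Math.
Pures Appl. 81, 747--779 (2002)
\bibitem{STZ} Sun, X., Tian, G., Zhang, H.: Convergence analysis of a Tikhonov
regularized inertial dynamical system and algorithm for convex optimization
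problems. arXiv:2506.15968 (2025)
\bibitem{USM} Ushiyama, K., Sato, S., Matsuo, T.: Essential convergence rate of
ordinary differential equations appearing in optimization. arXiv:2206.02599 (2022)
\bibitem{AK} Attia, A., Koren, T.: Algorithmic instabilities of accelerated
gradient descent. arXiv:2102.02167 (2021)
\bibitem{Kac} Kacewicz, B.: How to increase the order to get minimal-error
algorithms for systems of ODE. Numer. Math. 45, 93--104 (1984)
\bibitem{HM} Heinrich, S., Milla, B.: The randomized complexity of initial value
problems. J. Complexity 24, 77--88 (2008)
\bibitem{ALM} Azagra, D., Le Gruyer, E., Mudarra, C.: Explicit formulas for
$C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and
superreflexive spaces. J. Funct. Anal. 274, 3003--3032 (2018); arXiv:1706.02235
\bibitem{THG} Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex
interpolation and exact worst-case performance of first-order methods. Math.
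Program. 161, 307--345 (2017)
\bibitem{Nes} Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer,
Boston (2004)
\bibitem{LRP} Lessard, L., Recht, B., Packard, A.: Analysis and design of
optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26,
57--95 (2016)
\bibitem{KW} Kruse, R., Wu, Y.: Error analysis of randomized Runge--Kutta methods
for differential equations with time-irregular coefficients. Comput. Methods
Appl. Math. 17, 479--498 (2017)
\bibitem{GTD} Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations
of the heavy-ball method. arXiv:2307.11291 (2023)
\bibitem{OAP} Ochoa, D.E., Abdelgalil, M., Poveda, J.I.: On the instability of
Nesterov's ODE under non-conservative vector fields. arXiv:2501.13244 (2025)
\bibitem{Bak} Bakhvalov, N.S.: On the approximate calculation of multiple
integrals (1959). English translation: J. Complexity 31, 502--516 (2015)
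\bibitem{NSV} Nochetto, R.H., Savar\'e, G., Verdi, C.: A posteriori error
estimates for variable time-step discretizations of nonlinear evolution
equations. Commun. Pure Appl. Math. 53, 525--589 (2000)
\end{thebibliography}

\end{document}
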